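# Agnostic Learning of Totally Positive Binary Models with Minimum Spanning Trees

Claude

*Autonomous unpublished manuscript*

*Abstract*—Totally positive distributions on $n$ binary variables include ferromagnetic Boltzmann machines with any number of hidden units, arbitrary external fields and unbounded weights. Fitting the best such model to data is a convex problem with $2^n$ unknowns, and existing efficient learners assume that the data come from a sparse model with bounded weights. In this paper, we ask how closely the optimal log-loss can be approached with no assumption on the data. We show that a ferromagnetic tree model, found by one minimum spanning tree computation, is within a factor $O(\log^{3/2}n)$ of every totally positive model, up to a vanishing additive term. The same guarantee holds for the Chow-Liu tree. The exponent $3/2$ is exact: on some distributions every tree loses a factor $\Omega((\log n/\log\log n)^{3/2})$. We also show that every learner with $\exp(n^{1-\Omega(1)})$ samples loses a factor $\Omega(\log n/\log\log n)$, whatever its running time and output class. The main step is a lower bound on the optimal log-loss in terms of the connected components of thresholded pairwise statistics.

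## I. INTRODUCTION

Positive dependence is a common modeling assumption in statistics and machine learning. A distribution $\mu$ on $\{0,1\}^n$ is *totally positive* (MTP$_2$) if

$$\mu(x)\mu(y)\le\mu(x\vee y)\,\mu(x\wedge y)\quad\text{for all }x,y. \tag{1}$$

This property is preserved by products and marginalization [1]. Hence the class $\mathcal M_n$ of such distributions contains the visible marginals of all ferromagnetic Boltzmann machines, of any depth and size, as well as models with attractive interactions of any order.

The maximum likelihood estimate over $\mathcal M_n$ exists for small samples, but computing it soon becomes intractable as $n$ grows [2]. Efficient learners are known for ferromagnetic restricted Boltzmann machines with bounded degrees and weights, provided the data are drawn from such a machine [3], [4]. We consider the whole class and arbitrary data. For distributions $P,Q$ on $\{0,1\}^n$, let

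$$\mathcal L(P,Q)=\mathbb E_{X\sim P}[-\log Q(X)],\qquad \mathrm{OPT}(P)=\inf_{\mu\in\mathcal M_n}\mathcal L(P,\mu).$$

**Problem 1.** Given samples from an arbitrary distribution $P$ on $\{0,1\}^n$, find in polynomial time a distribution $Q$ whose loss $\mathcal L(P,Q)$ is within a small factor of $\mathrm{OPT}(P)$.

When $P$ is the empirical distribution of a dataset and $Q$ must lie in $\mathcal M_n$, this is the approximation version of maximum likelihood estimation. The product of the marginals of $P$ achieves the factor $n$, and we know of no published guarantee of smaller order. We show that the right order is polylogarithmic, through three results.

First, in Section IV we prove that $\mathrm{OPT}(P)$ is at least of order $W(P)/\sqrt{\log n}$, up to an additive $O(1/n)$ (Theorem 1). Here $W(P)$ is the weight of a minimum spanning tree under the distance $P(X_i\ne X_j)$.

Second, in Section V we deduce that a ferromagnetic tree model solves Problem 1 with factor $O(\log^{3/2}n)$, both on a dataset and out of sample (Theorems 2 and 3).

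Third, in Section VI we prove that the exponent $3/2$ is optimal for trees (Theorem 4), and that no learner achieves an exponent below $1$ (Theorem 5). For learners that may output models other than trees, we do not determine the best exponent within $[1,3/2]$.

Section II reviews earlier work, and Section III presents the notation and the algorithm. Section VII concludes, and two auxiliary lemmas are proved in the Appendix.

## II. RELATED WORK

### A. Estimation under total positivity

The closest work is that of Lauritzen, Uhler and Zwiernik [2]. They show that the maximum likelihood estimate over $\mathcal M_n$ has full support exactly when every pair of variables displays both patterns $(0,1)$ and $(1,0)$ in the sample. Theorem 1 is a quantitative statement of the same kind: if variables disagree often, every totally positive model that fits the data must spread its mass widely.

For Gaussians, total positivity is a sign constraint on the precision matrix. The constrained estimator is studied in [5], and its relation to spanning forests in [6]. It is consistent in high dimensions, including under misspecification [7]. That class has only $O(n^2)$ parameters, and these analyses do not extend to $\mathcal M_n$.

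### B. Approximate likelihood maximization

The Chow-Liu algorithm [8] finds the best tree structured model for any $P$. Dasgupta [9] proved that its loss is within a factor $O(\log n)$ of the best polytree. Grigorescu et al. [10] gave an approximation for determinantal point processes, which model negative dependence, with a factor logarithmic in the number of samples. Our guarantee has the same form, against a class with exponentially many parameters.

### C. Submodular functions and comparison inequalities

We use the Lovász extension [11] and the interpolation proof of the Sudakov-Fernique inequality [12], with a Stein kernel on the non-Gaussian side as in [13]. A related principle is due to Razborov [14]: a non-negative submodular function that is small on a few separating sets and on their complements is small everywhere. The truncated submodular function in the proof of Theorem 5 is adapted from Balcan and Harvey [15].

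## III. PRELIMINARIES AND PROPOSED ALGORITHM

### A. Notation

Throughout, $n\ge2$, logarithms are natural, and $C$ denotes an absolute constant. Entropy is written $H$, and $h$ is the binary entropy function. We identify binary vectors with subsets of $\mathcal V=\{1,\dots,n\}$, so (1) says that $-\log\mu$ is submodular. A distribution is *tree structured* if it is a Bayesian network in which every variable has at most one parent.

A symmetric matrix $\mathbf L$ is a *graph Laplacian* with weights $w_{ij}\ge0$ if $v^\top\mathbf Lv=\sum_{i<j}w_{ij}(v_i-v_j)^2$ for all $v$.

### B. Disagreement graph

Let $X\sim P$ and $\bar x=\mathbb EX$. We add a root vertex $0$, which represents the constants, and set

$$d_{ij}=P(X_i\ne X_j),\qquad d_{0i}=\min(\bar x_i,1-\bar x_i),\qquad i,j\in\mathcal V.$$

**Definition 1.** $W(P)$ is the weight of a minimum spanning tree of $\mathcal V\cup\{0\}$ with edge lengths $d$. The *threshold graph* $\mathcal G_\delta$ keeps the edges of length at most $\delta$. The number of its connected components that do not contain $0$ is denoted by $J(\delta)$.

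By Kruskal's algorithm, a minimum spanning tree has exactly $J(\delta)$ edges longer than $\delta$. Since $\mathcal G_{1/2}$ is connected, all of its edges have length at most $1/2$.

### C. Proposed algorithm

---

**Algorithm 1** Ferromagnetic tree fitting

**Require:** a distribution $P$, usually empirical, and $\alpha\ge0$.

1. Compute the lengths $d$ and a minimum spanning tree $\mathcal T$ rooted at $0$.
2. For each $e\in\mathcal T$, set $\theta_e=\min(d_e+\alpha,1/2)$.
3. Return the distribution $Q$ in which each variable copies its parent and is then flipped with probability $\theta_e$, where $e$ is the edge to the parent. A child of the root copies its most likely value under $P$.

---

Every factor of $Q$ is totally positive because $\theta_e\le1/2$, so $Q\in\mathcal M_n$. On $N$ samples the algorithm takes $O(Nn^2)$ operations.

## IV. ANALYSIS OF PROBLEM 1

This section proves the following lower bound on the optimal loss.

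**Theorem 1.** *For every distribution $P$ on $\{0,1\}^n$,*

$$W(P)\le C\sqrt{\log n}\,\big(\mathrm{OPT}(P)+1/n\big).$$

The proof has three steps.

1) We extend $-\log\mu$ to a function on $\mathbb R^n$ whose Hessian is a graph Laplacian (Lemma 1).
2) We replace $X$ by $\bar x$ plus Gaussian noise attached to the components of the threshold graphs. This barely increases the mean of the function (Proposition 1).
3) We show that a random level set of the new vector has entropy of order at least $W(P)/\sqrt{\log n}$ (Proposition 2). No distribution can give it a smaller log-loss.

### A. A surrogate with Laplacian Hessian

Let $\Delta(z)$ be the $\ell_1$ distance from $z\in\mathbb R^n$ to $[0,1]^n$.

**Lemma 1.** *For every $\mu\in\mathcal M_n$ there are a strictly positive distribution $\nu$ on $\{0,1\}^n$ and a smooth convex $f:\mathbb R^n\to\mathbb R$ such that:*

(a) *$f(x)\le-\log\mu(x)+3/n$ for all $x\in\{0,1\}^n$;*

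(b) *for every $z$, $\nabla^2f(z)$ is a graph Laplacian with weights $w_{ij}(z)\in[0,n^4]$;*

(c) *for every $z$, $\ \int_0^1-\log\nu(\{i:z_i>u\})\,du\le f(z)+1/n+n\Delta(z)$.*

*Proof.* See Appendix A. □

Property (b) allows two kinds of noise to be compared one pair of coordinates at a time. Let $\tau(u)=(1-u^2)/2$.

**Lemma 2.** *Let $f$ be smooth and satisfy (b), and fix $z,v^1,\dots,v^M\in\mathbb R^n$. Let $u_1,\dots,u_M$ be independent and uniform on $[-1,1]$. Let $G$ be a centered Gaussian vector, and put $\gamma_{ij}=\mathbb E(G_i-G_j)^2$. Then*

$$\mathbb Ef(z+G)\le\mathbb Ef\Big(z+\sum_lu_lv^l\Big)+\frac{n^4}2\sum_{i<j}\gamma_{ij}\,\Pr\Big[\sum_l\tau(u_l)(v^l_i-v^l_j)^2<\gamma_{ij}\Big].$$

*Proof.* See Appendix B. □

### B. Gaussian noise on connected components

Let $M_0=\lceil144\log n\rceil$ and $r=\lceil2\log_2n\rceil$. For $k\ge1$ define

$$\delta_k=2^{-k},\qquad M_k=2^kM_0,\qquad s_k=\frac{\delta_k}{10\sqrt{M_0}}.$$

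For $1\le k\le r$, attach an independent $\mathcal N(0,s_k^2)$ variable to each component of $\mathcal G_{\delta_k}$ that does not contain the root. Attach the value $0$ to the component of the root. Let $G^k_i$ be the value attached to the component of $i$, and let $G=G^1+\dots+G^r$. All these variables are independent of the samples below.

**Proposition 1.** *For $f$ as in Lemma 1, $\ \mathbb Ef(\bar x+G)\le\mathbb Ef(X)+1/n$.*

*Proof.* Let $X^1,X^2,\dots$ be independent samples from $P$, and let $\bar X_M$ be the average of the first $M$. We claim that for all $z\in\mathbb R^n$ and $k\le r$,

$$\mathbb Ef(z+\bar X_{M_{k+1}}+G^k)\le\mathbb Ef(z+\bar X_{M_k})+s_k^2n^{-3}. \tag{2}$$

Write $M=M_k$ and $v^l=(X^{2l-1}-X^{2l})/(2M)$ for $l\le M$. For independent uniform signs $\epsilon_l$, the vector $\bar X_{2M}+\sum_l\epsilon_lv^l$ averages one sample from each pair, so it has the law of $\bar X_M$. Couple the signs with independent uniform variables $u_l\in[-1,1]$ so that $\mathbb E[\epsilon_l\mid u_l]=u_l$. Jensen's inequality gives

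$$\mathbb Ef\Big(z+\bar X_{2M}+\sum_lu_lv^l\Big)\le\mathbb Ef(z+\bar X_M). \tag{3}$$

We now apply Lemma 2 to $G^k$ at the point $z+\bar X_{2M}$, conditionally on the samples, and bound the mean of the error term. If $i$ and $j$ lie in the same component of $\mathcal G_{\delta_k}$, then $\gamma_{ij}=0$.

Suppose they lie in different components. Then $\gamma_{ij}\le2s_k^2$ and $d_{ij}>\delta_k$. At least one of them is outside the component of the root, so also $\max(d_{0i},d_{0j})>\delta_k$. It follows that $X_i-X_j$ takes each of its values with probability less than $1-\delta_k$. Indeed, the value $0$ has probability $1-d_{ij}$, and each of the values $\pm1$ determines both $X_i$ and $X_j$. Two independent copies of $X_i-X_j$ therefore differ with probability at least $\delta_k$, which means that $\Pr[v_i^l\ne v_j^l]\ge\delta_k$.

The number of indices $l$ with $v_i^l\ne v_j^l$ and $|u_l|\le1/2$ is thus binomial with mean at least $M\delta_k/2=M_0/2$. By the Chernoff bound it is at least $M_0/4$, except with probability at most $e^{-M_0/16}\le n^{-9}$. When it is at least $M_0/4$,

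$$\sum_l\tau(u_l)(v_i^l-v_j^l)^2\ge\frac{M_0}4\cdot\frac38\cdot\frac1{4M^2}=\frac{3\delta_k^2}{128M_0}\ge2s_k^2.$$

The mean error in Lemma 2 is therefore at most $\frac{n^4}2\cdot\frac{n^2}2\cdot2s_k^2\cdot n^{-9}\le s_k^2n^{-3}$. Together with (3), this proves (2).

Apply (2) for $k=1,\dots,r$, conditionally on $z=G^1+\dots+G^{k-1}$. Using Jensen's inequality at both ends and $\sum_ks_k^2\le1$, we obtain

$$\mathbb Ef(\bar x+G)\le\mathbb Ef(\bar X_{M_{r+1}}+G)\le\mathbb Ef(\bar X_{M_1})+1/n\le\mathbb Ef(X)+1/n.\qquad\square$$

### C. Entropy of the level sets

Let $U$ be uniform on $(0,1)$ and independent of $G$, and let $Y=\{i:\bar x_i+G_i>U\}$.

**Proposition 2.** *We have $\mathbb E\Delta(\bar x+G)\le n^{-2}$ and*

$$H(Y)\ge\frac{W(P)-1/n}{200\sqrt{M_0}}.$$

*Proof.* The variable $G_i^k$ vanishes unless $\delta_k<d_{0i}$. Summing a geometric series gives

$$\operatorname{Var}G_i\le\frac{d_{0i}^2}{75M_0}. \tag{4}$$

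The distance from $\bar x_i+G_i$ to $[0,1]$ is at most $|G_i|\mathbf 1\{|G_i|>d_{0i}\}$. By (4), this has mean at most $e^{-37M_0}\le n^{-3}$, which proves the first claim.

Call $i\in\mathcal V$ a *leader at scale $k$* if it is the smallest vertex of its component in $\mathcal G_{\delta_k}$. Such a component does not contain $0$, so there are $J(\delta_k)$ leaders at scale $k$. Components only split as $k$ grows, so a leader remains a leader at all later scales.

Suppose $i$ first becomes a leader at scale $k(i)\le r$. Let $\xi$ be the Gaussian variable attached to its component at that scale, and let $s=s_{k(i)}$. Let $\mathcal F$ be the $\sigma$-field generated by $U$ and all the other Gaussian variables. The bits $Y_1,\dots,Y_{i-1}$ do not involve $\xi$, so

$$H(Y_i\mid Y_1,\dots,Y_{i-1})\ge H(Y_i\mid\mathcal F)=\mathbb E\,h\Big(\Phi\Big(\frac{a-U}s\Big)\Big),$$

where $a=\bar x_i+G_i-\xi$ and $\Phi$ is the standard normal distribution function.

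By (4) and Chebyshev's inequality, $a\in[0,1]$ with probability at least $1/2$. Given such an $a$, we have $|a-U|\le s$ with probability at least $s$. On that event the integrand is at least $h(\Phi(-1))>2/5$. The conditional entropy is therefore at least $s_{k(i)}/5$. Since $\sum_{k\ge k(i)}s_k=2s_{k(i)}$, the chain rule gives

$$H(Y)\ge\frac1{10}\sum_{k=1}^rs_kJ(\delta_k)=\frac1{100\sqrt{M_0}}\sum_{k=1}^r\delta_kJ(\delta_k).$$

Recall that $J(\delta_k)$ counts the tree edges longer than $\delta_k$. An edge of length $d_e>\delta_r$ contributes at least $d_e/2$ to the last sum. The remaining edges have total length at most $n\delta_r\le1/n$. Hence the sum is at least $(W(P)-1/n)/2$. □

### D. Proof of Theorem 1

Fix $\mu\in\mathcal M_n$, and take $\nu$ and $f$ from Lemma 1. Then

$$H(Y)\le\mathbb E[-\log\nu(Y)]\le\mathbb Ef(\bar x+G)+\frac2n\le\mathbb Ef(X)+\frac3n\le\mathcal L(P,\mu)+\frac6n.$$

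The first step is Gibbs' inequality. The second uses Lemma 1(c) and Proposition 2, the third is Proposition 1, and the last is Lemma 1(a). Taking the infimum over $\mu$ and using the entropy bound of Proposition 2 gives

$$W(P)\le200\sqrt{M_0}\,\big(\mathrm{OPT}(P)+6/n\big)+1/n.\qquad\square$$

## V. ANALYSIS OF ALGORITHM 1

Write $\mathrm{OPT}_+=\mathrm{OPT}(P)+1/n$. The uniform distribution is totally positive, so $1/n\le\mathrm{OPT}_+\le n$. The next theorem is the main result of the paper.

**Theorem 2.** *For every $P$, Algorithm 1 with $\alpha=0$ returns a tree structured $Q\in\mathcal M_n$ with*

$$\mathcal L(P,Q)\le C\sqrt{\log n}\,\log\Big(\frac{en}{\mathrm{OPT}_+}\Big)\,\mathrm{OPT}_+=O(\log^{3/2}n)\,\mathrm{OPT}_+.$$

*The Chow-Liu tree of $P$ satisfies the same bound.*

*Proof.* Let $W=W(P)$. By concavity of $h$,

$$\mathcal L(P,Q)=\sum_{e\in\mathcal T}h(d_e)\le nh(W/n)\le W\log(en/W).$$

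The last expression is increasing in $W$ on $(0,n]$, so it is at most $\max(W,\mathrm{OPT}_+)\log(en/\mathrm{OPT}_+)$. Theorem 1 gives the bound. The Chow-Liu tree minimizes the loss over all tree structured distributions [8], so its loss is no larger. □

Thus hidden units and higher-order interactions, as long as they are attractive, improve on a tree by at most a polylogarithmic factor on any data. Taking $P\in\mathcal M_n$ also shows that the pairwise marginals of a totally positive distribution determine $H(P)+1/n$ up to a factor $O(\log^{3/2}n)$.

**Theorem 3.** *Run Algorithm 1 with $\alpha=n^{-2}$ on the empirical distribution $\hat P$ of $N$ independent samples from an arbitrary $P$. For $\zeta\in(0,1)$, with probability at least $1-\zeta$,*

$$\mathcal L(P,Q)\le C\log^{3/2}n\cdot\mathrm{OPT}_++C\,\frac{n\log n\,\log(n/\zeta)}N.$$

*Proof.* Consider the $O(n^2)$ events $\{X_i\ne X_j\}$, $\{X_i=0\}$ and $\{X_i=1\}$. By Bernstein's inequality and a union bound, with probability at least $1-\zeta$ each such event $E$ satisfies

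$$|\hat P(E)-P(E)|\le P(E)/2+\beta,\qquad\beta=C\log(n/\zeta)/N.$$

Evaluating the minimum spanning tree of $P$ with the empirical lengths $\hat d$ gives $W(\hat P)\le\frac32W(P)+n\beta$.

For an edge $e$ of the returned tree, let $p_e$ be the probability under $P$ that the child differs from the value it copies. Then $p_e\le2\hat d_e+2\beta$. Since $n^{-2}\le\theta_e\le1/2$,

$$\mathcal L(P,Q)\le\sum_{e}(2p_e\log n+2\theta_e)\le C\log n\,\big(W(P)+n\beta\big)+2/n.$$

Theorem 1 completes the proof. □

The second term is negligible once $N$ is of order $(n/\mathrm{OPT}_+)\log(n/\zeta)$. In particular, polynomially many samples always suffice.

## VI. LOWER BOUNDS

### A. Tree structured models

**Theorem 4.** *For all large $n$ there is a distribution $P$ with $\mathrm{OPT}(P)\ge1$ such that every tree structured $Q$ satisfies*

$$\mathcal L(P,Q)\ge\frac1C\Big(\frac{\log n}{\log\log n}\Big)^{3/2}\mathrm{OPT}(P).$$

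*Proof.* Let $m=\lfloor\frac12\log_2n\rfloor$, $K=2^m$ and $B=\lfloor n/K\rfloor$. Form $B$ disjoint blocks of $K$ variables, each indexed by $\mathbb F_2^m$. Leftover variables are always zero. To draw $X\sim P$, choose a block uniformly, fill it with the values of a uniformly random affine function $\mathbb F_2^m\to\mathbb F_2$, and set all other variables to zero. For large $n$ we have $\mathrm{OPT}(P)\ge H(P)\ge1$.

*Loss of a tree.* Let $i$ belong to a block and let $j\ne i$. The values of a random affine function are pairwise independent and uniform, so

$$P(X_i=1,X_j=0)\ge\frac1{4B},\qquad P(X_i=1\mid X_j=0)\le\frac1B.$$

Hence $H(X_i)\ge H(X_i\mid X_j)\ge(\log B)/(4B)$. The loss of a tree structured $Q$ is at least the sum of the conditional entropies of the variables given their parents. Therefore

$$\mathcal L(P,Q)\ge\tfrac14K\log B=\Omega(K\log n). \tag{20}$$

*A submodular function on one block.* Let $\ell=\lfloor m/2-\sqrt{m\log m}\rfloor$. Represent each point of $\mathbb F_2^m$ by the vector of values of all multilinear monomials of degree at most $\ell$. These vectors are the columns of a Reed-Muller generator matrix. For $x\subseteq\mathbb F_2^m$, let $\operatorname{rk}(x)$ be the rank of its vectors over $\mathbb F_2$, and let $\operatorname{cl}(x)$ be the set of points whose vectors lie in their span.

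The total rank is $R=\sum_{j\le\ell}\binom mj$, and Hoeffding's inequality gives $R\le K/m$. The function

$$\lambda(x)=\operatorname{rk}(x)+\operatorname{rk}(x^c)-R$$

is submodular and non-negative. It vanishes on the empty set and on the whole block.

Translations of $\mathbb F_2^m$ preserve rank. A random translate of a fixed basis meets a set $A$ in $R|A|/K$ points on average, so $|A|\le(K/R)\operatorname{rk}(A)$. The set $\operatorname{cl}(x)\setminus x$ lies in $\operatorname{cl}(x)\cap\operatorname{cl}(x^c)$, which has rank at most $\lambda(x)$. Consequently

$$|\operatorname{cl}(x)\setminus x|\le(K/R)\lambda(x).$$

A set $x$ is determined by $\operatorname{cl}(x)$ and $\operatorname{cl}(x)\setminus x$. Each closure is spanned by at most $R$ points, so there are at most $(eK/R)^R\le(em)^{K/m}$ closures. It follows that

$$\sum_xm^{-(K/R)\lambda(x)}\le(em)^{K/m}(1+1/m)^K\le(e^2m)^{K/m}=:Z_0.$$

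*A totally positive model.* Give a configuration $x$ of one block the weight

$$\omega(x)=m^{-(K/R)\lambda(x)}\,(BZ_0)^{-\mathbf 1\{x\ne\emptyset\}}.$$

The indicator of being nonempty is submodular, so $\omega$ satisfies (1). Moreover, $\omega(\emptyset)=1$ and $\sum_x\omega(x)\le1+1/B$. Let $\mu$ be proportional to the product of these weights over the blocks, with the leftover variables fixed to zero. Then $\mu\in\mathcal M_n$, and its normalizing constant is at most $e$.

*Loss of this model.* In its chosen block, a sample from $P$ is empty, full, or an affine hyperplane. A hyperplane $x$ and its complement are both copies of $\mathbb F_2^{m-1}$, so

$$\lambda(x)=2\sum_{j\le\ell}\binom{m-1}j-R=\binom{m-1}\ell\le\binom m\ell.$$

For $\ell-\sqrt{m/\log m}\le j\le\ell$ we have

$$\binom m{j-1}\Big/\binom mj=\frac j{m-j+1}\ge1-C\sqrt{\frac{\log m}m}.$$

So each $\binom mj$ in this range is at least a constant times $\binom m\ell$, and hence $\lambda(x)/R=O(\sqrt{\log m/m})$. We conclude that

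$$\mathrm{OPT}(P)\le O\Big(K\log m\sqrt{\frac{\log m}m}\Big)+\log(BZ_0)+1=O\Big(\frac{K(\log\log n)^{3/2}}{\sqrt{\log n}}\Big).$$

Comparing this with the bound $\Omega(K\log n)$ for trees proves the theorem. □

In this example $W(P)=K/2$. The factor $\sqrt{\log n}$ in Theorem 1 is therefore also optimal up to $(\log\log n)^{3/2}$.

### B. Arbitrary learners

A *learner* is any map, possibly randomized, from $N$ samples to a distribution $\hat Q$ on $\{0,1\}^n$.

**Theorem 5.** *Fix $a\in(0,1)$ and let $N\le\exp(n^{1-a}/\log n)$. For every learner there is a distribution $P$ such that, as $n\to\infty$,*

$$\mathrm{OPT}(P)\le(1+o(1))\,n^{1-a}\log\log n,\qquad\mathbb E\,\mathcal L(P,\hat Q)\ge(a-o(1))\,n^{1-a}\log n.$$

*Proof.* Take $n$ large and set

$$k=\lceil n^{1-a}\rceil,\quad q=\lfloor n/k\rfloor,\quad\eta=\frac6{\log n},\quad t=\Big\lfloor\frac{\eta q}{30}\Big\rfloor,\quad M=\lfloor e^{\eta k/4}\rfloor.$$

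Note that $N=o(M)$ and $M\le e^k$. Fix $k$ disjoint groups of $q$ variables. A *transversal* is a set with one element from each group. Let $A_1,\dots,A_M$ be independent uniform transversals, and let $P$ be the law of $A_l$ for a uniform index $l$. For $I\subseteq\{1,\dots,M\}$, write $A(I)=\bigcup_{l\in I}A_l$.

*Expansion.* Call the family *good* if $|A(I)|\ge(1-\eta/2)k|I|$ whenever $|I|\le2t$. For $|I|=j\le2t$, reveal the $kj$ elements one at a time. Each repeats an earlier one with conditional probability at most $2t/q\le\eta/15$. By the Chernoff bound, more than $\eta kj/2$ repetitions occur with probability at most $(2e/15)^{\eta kj/2}\le M^{-2j}$. A union bound over $I$ shows that the family is good with probability $1-o(1)$.

*A submodular function.* Fix a good family. Let $R=\eta kt/2$ and define

$$\varphi(x,I)=|x\cup A(I)|-(1-\eta)k|I|,\qquad\rho(x)=\min\Big\{R,\ \min_{|I|\le t}\varphi(x,I)\Big\}.$$

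For $|I|\le2t$, goodness gives

$$\varphi(x,I)\ge|x\setminus A(I)|+\eta k|I|/2. \tag{21}$$

The function $\rho$ is nondecreasing, and we claim that it is submodular. If $\rho(x)=R$, then $\rho(x\cup y)\le\rho(x)$ and $\rho(x\cap y)\le\rho(y)$, as required. The case $\rho(y)=R$ is symmetric. Otherwise $\rho(x)=\varphi(x,I)$ and $\rho(y)=\varphi(y,I')$ with $|I|,|I'|\le t$. Since

$$(x\cap y)\cup A(I\cap I')\subseteq(x\cup A(I))\cap(y\cup A(I')),$$

we have

$$\rho(x)+\rho(y)\ge\varphi(x\cup y,I\cup I')+\varphi(x\cap y,I\cap I').$$

The second term is at least $\rho(x\cap y)$. The first is at least $\rho(x\cup y)$: this holds by definition if $|I\cup I'|\le t$, and otherwise (21) shows that the term is at least $R$. This proves the claim.

*A totally positive model.* Let $b=3kt/n$, so that $b\le1$ and $\log(1/b)=\log\log n+O(1)$. The distribution $\mu(x)=n^{-\rho(x)}b^{|x|}/Z$ belongs to $\mathcal M_n$. To bound $Z$, replace the maximum defining $n^{-\rho(x)}$ by a sum. Using $R\log n=3kt$ and (21),

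$$Z\le e^{-3kt}(1+b)^n+\sum_{|I|\le t}e^{-3k|I|}\,2^{k|I|}(1+1/n)^n\le1+e\sum_{j\ge0}(Me^{-2k})^j\le7.$$

Since $\rho(A_l)\le\varphi(A_l,\{l\})=\eta k$, every good family satisfies

$$\mathrm{OPT}(P)\le6k+k\log(1/b)+\log7=(1+o(1))\,k\log\log n.$$

*Loss of the learner.* Draw the family at random, and then the training samples and a test sample $X$. With probability at least $1-N/M$, the index of $X$ does not occur in training. Conditionally on this event, $X$ is a uniform transversal independent of $\hat Q$.

At most $q^{k-1}$ of the $q^k$ transversals have $\hat Q$-mass at least $q^{-(k-1)}$. Hence, with probability $1-o(1)$, the family is good and $-\log\hat Q(X)\ge(k-1)\log q$. The loss is non-negative, so some good family has expected loss at least $(1-o(1))\,k\log q=(a-o(1))\,k\log n$. □

## VII. CONCLUSION

We have shown that, on arbitrary binary data, a ferromagnetic tree comes within a factor $O(\log^{3/2}n)$ of the log-loss of every totally positive model. This gives a polynomial-time approximation algorithm for maximum likelihood under total positivity, and an agnostic learner with the same factor. The worst-case ratio of the Chow-Liu tree against this class is $(\log n)^{3/2+o(1)}$, and no learner with $\exp(n^{1-\Omega(1)})$ samples does better than $(\log n)^{1-o(1)}$. Whether a learner with a richer output class attains the exponent $1$ remains open.

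## APPENDIX

### A. Proof of Lemma 1

Let $\nu$ be the law of a sample from $\mu$ after each bit is flipped independently with probability $\varepsilon=n^{-2}$. The flipping kernel is totally positive, so $\nu\in\mathcal M_n$ by closure under products and marginalization [1]. Let $F=-\log\nu$.

Since $\nu\ge(1-\varepsilon)^n\mu$, we have $F\le-\log\mu+2/n$. Changing one bit changes $\nu$ by a factor of at most $1/\varepsilon$, so it changes $F$ by at most $2\log n\le n$.

For $z\in\mathbb R^n$, order the coordinates so that $z_{\pi(1)}\ge\dots\ge z_{\pi(n)}$, and let $S_j=\{\pi(1),\dots,\pi(j)\}$. The Lovász extension of $F$ is

$$\hat F(z)=F(\emptyset)+\sum_{j=1}^nz_{\pi(j)}\big(F(S_j)-F(S_{j-1})\big).$$

It is convex because $F$ is submodular [11]. From the definition, it agrees with $F$ on $\{0,1\}^n$ and is $n$-Lipschitz in the $\ell_1$ norm. It also satisfies

$$\hat F(z+c\mathbf 1)=\hat F(z)+c\,\big(F(\mathcal V)-F(\emptyset)\big)\quad\text{for }c\in\mathbb R, \tag{A1}$$

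$$\hat F(z)=\int_0^1F(\{i:z_i>u\})\,du\quad\text{for }z\in[0,1]^n. \tag{A2}$$

By (A2), $\hat F(z\vee z')+\hat F(z\wedge z')\le\hat F(z)+\hat F(z')$ on the cube. This extends to $\mathbb R^n$ by (A1) and the positive homogeneity of $\hat F-F(\emptyset)$.

Define $f(z)=\mathbb E\hat F(z+\sigma g)$, where $g$ is a standard Gaussian vector and $\sigma=n^{-3}$. Then $f$ is smooth and convex, and $|f-\hat F|\le n^2\sigma=1/n$. This gives (a). Part (c) follows by applying (A2) to the projection of $z$ on $[0,1]^n$, which has the same level sets as $z$ for $u\in(0,1)$.

The function $f$ inherits the lattice inequality, so $\partial_i\partial_jf\le0$ for $i\ne j$. It inherits (A1), so the rows of its Hessian sum to zero. Finally, $|\partial_i\partial_jf(z)|=\sigma^{-1}|\mathbb E[g_j\,\partial_i\hat F(z+\sigma g)]|\le n^4$. This proves (b). □

### B. Proof of Lemma 2

Take $G$ independent of the $u_l$, and for $s\in[0,1]$ let

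$$z_s=z+\sqrt{1-s}\sum_lu_lv^l+\sqrt s\,G.$$

The Hessian of $f$ is bounded, so we may differentiate under the expectation. For $0<s<1$,

$$\frac d{ds}\mathbb Ef(z_s)=\frac1{2\sqrt s}\,\mathbb E\langle\nabla f(z_s),G\rangle-\frac1{2\sqrt{1-s}}\sum_l\mathbb E\big[u_l\langle\nabla f(z_s),v^l\rangle\big].$$

Apply Gaussian integration by parts to the first term. To the second, apply the identity $\mathbb E[u\psi(u)]=\mathbb E[\tau(u)\psi'(u)]$, which holds for $u$ uniform on $[-1,1]$ because $\tau'(u)=-u$ and $\tau(\pm1)=0$. By property (b),

$$\frac d{ds}\mathbb Ef(z_s)=\frac12\sum_{i<j}\mathbb E\Big[w_{ij}(z_s)\Big(\gamma_{ij}-\sum_l\tau(u_l)(v_i^l-v_j^l)^2\Big)\Big].$$

The expression in parentheses is at most $\gamma_{ij}$, and it is positive only on the event in the statement. Since $0\le w_{ij}\le n^4$, integrating over $s$ proves the lemma. □
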